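\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Efficiency of Randomized Equilibria of\\
Proportional Allocation in Polyhedral Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the proportional allocation mechanism in the \emph{polyhedral
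environment}, where each agent receives a single amount of service and the
amounts are limited by $m$ packing constraints. Christodoulou, Sgouritsa and
Tang proved that, for subadditive valuations, its Price of Anarchy (PoA) over
pure equilibria is exactly $2$. We show that this guarantee fails as soon as the
agents randomize. Our main result is that, for subadditive valuations and
complete information, the PoA over mixed Nash equilibria is
$(2+o(1))\ln m/\ln\ln m$. The lower bound needs only $0/1$ constraints,
continuous valuations that are within a factor $1+o(1)$ of concave, and at most
two bid vectors per agent. The matching upper bound exploits the lattice
structure of best responses. For the same class of valuations, we then show that
the coarse correlated PoA is exactly $m+1$, that the correlated PoA lies between
$m$ and $m+1$, and that the Bayesian PoA with independent valuations lies
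between $(m+2)/8$ and $m+1$.
\end{abstract}

\section{Introduction}

A user who sends traffic along a route needs capacity on every link of the
route, and her rate is set by the link where she has the least. The
\emph{proportional allocation mechanism}, which goes back to
Kelly~\cite{Kelly97}, gives a decentralized way to divide this capacity. Each
user places a bid on each link and pays her bids, and each link is split in
proportion to the bids placed on it. Johari and Tsitsiklis~\cite{JT04} showed
that, for concave valuations, the Price of Anarchy (PoA)~\cite{KP99} over pure
Nash equilibria is $4/3$.

Nguyen and Tardos~\cite{NT07} extended this guarantee to the \emph{polyhedral
environment}, in which the links are replaced by $m$ arbitrary packing
constraints, called resources. Christodoulou, Sgouritsa and Tang~\cite{CST16}
then relaxed concavity to subadditivity, and proved that the pure PoA becomes
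exactly $2$. Neither bound depends on $m$. The paper~\cite{CST16} also studies
a second model, where valuations are subadditive functions of the whole vector
of shares, and there the bound of $2$ holds even for coarse correlated and
Bayesian equilibria. Its polyhedral theorem, however, is only about pure
equilibria. We ask how far that theorem can be extended.

We show that it does not extend even to mixed Nash equilibria, and we determine
the loss up to lower order terms. For subadditive valuations and complete
information, the mixed PoA is
\[
  (2+o(1))\,\frac{\ln m}{\ln\ln m}.
\]
In the lower bound, a group of identical agents independently choose between a
low bid and a rare high bid. There is one resource for every set of $k$ of these
agents. Almost always, some resource receives $k$ high bids, although the average
price is close to zero. A valuable agent who needs all resources cannot tell
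which ones will be expensive, and she stays out. The main task is to make the
two bids exact best responses while leaving the group as little utility as
subadditivity allows. The valuations that do this are continuous and within a
factor $1+o(1)$ of concave.

The upper bound has to exclude equilibria in which a few agents cause large and
rare price spikes. We use the fact that the coordinatewise maximum of an agent's
best responses is again a best response. Comparing this maximum with a bid that
buys half as much shows that an agent who is willing to cause a large part of a
spike must have large utility. Hence, when the welfare is low, spikes are sums
of many small independent bids, and concentration limits their height.

Finally, we show that the upper bound needs both the independence of the bids
and complete information. Still for subadditive valuations, the coarse
correlated PoA is exactly $m+1$. The correlated PoA lies between $m$ and $m+1$,
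where the lower bound uses linear valuations. The Bayesian PoA with independent
valuations lies between $(m+2)/8$ and $m+1$. Thus pure, mixed and correlated
equilibria of the same mechanism have three different orders of inefficiency.
To our knowledge, the best previous lower bound for each of the randomized
concepts in this environment was the constant $2$ inherited from pure
equilibria.

{\bf Related Work.}
Randomized equilibria of proportional allocation were analyzed by Syrgkanis and
Tardos~\cite{ST13} for lattice submodular valuations, and by Caragiannis and
Voudouris~\cite{CV16} for a single resource and concave valuations. Both
obtained constant bounds. Correa, Schulz and Stier-Moses~\cite{CSS13}
considered non-concave valuations, and Caragiannis, Fotakis and
Skoulakis~\cite{CFS26} recently gave variants of the mechanism with smaller PoA
on a single resource.

The closest lower bound to ours is the Bayesian bound of $\sqrt m/2$
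in~\cite{CST16}, for concave valuations of many variables. There, an agent who
needs all resources faces an opponent who wants one random resource. This is not
a polyhedral instance, since the resource used by the opponent is private
information. All our lower bounds borrow from it the idea of exposing one agent
to a price spike at an unknown place. A similar conflict appears in the AND-OR
game of Hassidim et al.~\cite{HKMN11}.

The order $\log m/\log\log m$ is familiar from mixed equilibria of load
balancing~\cite{KP99,CV07}, where the objective itself is a maximum. Here the
objective is a sum, and the maximum enters through the bottlenecks of the
agents. The lattice property that we use is an instance of Topkis's theorem on
maximizers of supermodular functions~\cite{Top78}. Our bound of $m+1$ builds on
the sampled deviations of Feldman et al.~\cite{FFGL13}, as adapted to
proportional allocation in~\cite{CST16}.

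\section{Preliminaries}
\label{sec:prelim}

An instance has $n$ agents, $m$ resources, and publicly known coefficients
$a_{ij}\ge 0$. An allocation gives agent $i$ an amount $x_i\ge0$, and it is
\emph{feasible} if $\sum_i a_{ij}x_i\le 1$ for every resource $j$. The set
$J_i=\{j: a_{ij}>0\}$ is the \emph{route} of agent $i$, and is non-empty. For
non-negative vectors $y,y'$ we write $|y|=\sum_j y_j$, and we denote the
coordinatewise maximum and minimum by $y\vee y'$ and $y\wedge y'$. We write
$t^+=\max\{t,0\}$.

\begin{definition}
A \emph{subadditive valuation} is a non-decreasing function
$v:\mathbb R_+\to\mathbb R_+$ with $v(0)=0$ and $v(x+x')\le v(x)+v(x')$ for all
$x,x'\ge0$.
\end{definition}

In particular, $v(x/L)\ge v(x)/L$ for every positive integer $L$. A subadditive
valuation given only on the feasible range of an agent can be extended to
$\mathbb R_+$ by a constant. All valuations in this paper are subadditive.

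In the proportional allocation mechanism, agent $i$ submits a bid vector
$b_i\in\mathbb R_+^m$. The \emph{price} of resource $j$ is $p_j=\sum_i b_{ij}$,
and we call $p_j-b_{ij}$ the \emph{competing bid} that agent $i$ faces on $j$.
Her share of resource $j$ is $s_{ij}=b_{ij}/p_j$. When $p_j=0$, the shares are
arbitrary non-negative constants, fixed in advance, with sum at most $1$. Her
allocation and utility are
\[
  x_i(\bb)=\min_{j\in J_i}\frac{s_{ij}}{a_{ij}},\qquad
  u_i(\bb)=v_i(x_i(\bb))-|b_i| .
\]
The resulting allocation is always feasible. Bidding outside one's route never
helps, so we ignore such deviations when we verify equilibria.

{\bf Nash Equilibrium.}
A distribution $\B$ over bid profiles is a \emph{coarse correlated equilibrium}
if $\E_{\bb\sim\B}[u_i(\bb)]\ge\E_{\bb\sim\B}[u_i(y,\bb_{-i})]$ for all agents
$i$ and bids $y$. It is a \emph{correlated equilibrium} if these inequalities
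also hold conditionally on $b_i$. A coarse correlated equilibrium is a
\emph{mixed Nash equilibrium} if it is a product $\B=\times_iB_i$, and a
\emph{pure} one if it is deterministic.

In the Bayesian setting, the valuations are drawn independently from known
distributions. In a \emph{Bayesian Nash equilibrium}, each agent bids based on
her own valuation and private randomness, and maximizes her expected utility
given her valuation.

{\bf Price of Anarchy (PoA).}
The social welfare of an allocation is $\sum_i v_i(x_i)$, and $\OPT$ is its
supremum over feasible allocations. In the Bayesian setting, $\OPT$ is the
expectation of this supremum. As usual, we assume that it is finite and that
near-optimal allocations can be selected measurably. For a given equilibrium,
let $U$ be the sum of the expected utilities, $R=\E|\pp|$ the expected revenue,
and $\SW$ the expected social welfare, so that
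\[
  \SW=U+R.
\]
Expected utilities are non-negative, because an agent can bid zero.

\begin{definition}
The PoA of a class of equilibria is the supremum of $\OPT/\SW$ over all
instances with $m$ resources and any number of subadditive agents, and over all
equilibria in the class.
\end{definition}

\section{Mixed Equilibria}
\label{sec:mixed}

This section contains our main result, which combines
Theorems~\ref{thm:mixedUB} and~\ref{thm:mixedLB} below.

\begin{theorem}
\label{thm:main}
For subadditive valuations, the mixed PoA of the proportional allocation
mechanism in the polyhedral environment is $(2+o(1))\ln m/\ln\ln m$ as
$m\to\infty$.
\end{theorem}

\subsection{Upper bound}

Fix a mixed Nash equilibrium $\B=\times_iB_i$, and let $\bar u_i$ be the
expected utility of agent $i$. For a fixed bid $y$, let
$V_i(y)=v_i(x_i(y,\bb_{-i}))$. This is a random variable determined by
$\bb_{-i}$. We have $\E[V_i(y)]-|y|\le\bar u_i$, and we call $y$ a \emph{best
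response} if equality holds. A bid drawn from $B_i$ is almost surely a best
response. Since $V_i(y)\le\OPT$, every best response has $|y|\le\OPT$.

We measure the height of the price spikes by
\[
  F(N)=\sum_j\E\Big[\max_{r\le N}p_j^r\Big],
\]
where $\pp^1,\dots,\pp^N$ are independent copies of the equilibrium price
vector. Note that $F(N)\le mn\cdot\OPT$ for all $N$. For a vector $\zz$ with
positive entries, let
\[
  \eps(\zz)=\Pr[\,p_j>z_j\text{ for some }j\,].
\]
Several times we prove an inequality for all positive $\zz$ and then
\emph{average over $N$ samples}. This means that we substitute
$z_j=\eta+\max_{r\le N}p^r_j$, take expectations, and let $\eta\downarrow0$. A
fresh sample of $p_j$ exceeds $N$ other samples with probability at most
$1/(N+1)$. So this operation replaces $|\zz|$ by $F(N)$, and $\eps(\zz)$ by a
quantity that is at most $m/N$.

We first show that it is enough to bound $F$.

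\begin{lemma}
\label{lem:box}
For all integers $L\ge2$ and $N\ge1$,
\[
  \Big(1-\frac mN\Big)\OPT\le L\cdot U+\frac{L}{L-1}F(N).
\]
\end{lemma}

\begin{proof}
Fix a positive $\zz$ and a feasible allocation $\oo$. Let agent $i$ deviate to
$y_j=o_ia_{ij}z_j/(L-1)$. With probability at least $1-\eps(\zz)$, her competing
bid is at most $z_j$ on every resource $j$. In that case her share of $j$ is at
least $o_ia_{ij}/(o_ia_{ij}+L-1)\ge o_ia_{ij}/L$, so her value is at least
$v_i(o_i/L)\ge v_i(o_i)/L$. Summing the equilibrium inequalities and using
$\sum_io_ia_{ij}\le1$, we get
\[
  U\ge\frac{1-\eps(\zz)}{L}\sum_iv_i(o_i)-\frac{|\zz|}{L-1}.
\]
Now take the supremum over $\oo$ and average over $N$ samples.
\end{proof}

The next lemma is Topkis's argument~\cite{Top78}, together with its equality
case.

\begin{lemma}
\label{lem:join}
If $y$ and $y'$ are best responses of agent $i$, then so is $y\vee y'$.
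Moreover, $V_i(y\vee y')=\max\{V_i(y),V_i(y')\}$ almost surely.
\end{lemma}

\begin{proof}
For fixed $\bb_{-i}$, the share of agent $i$ on resource $j$ is a non-decreasing
function of her bid on $j$ alone. Her allocation is a minimum of such functions,
and $v_i$ is non-decreasing. Therefore
\[
  V_i(y\wedge y')=\min\{V_i(y),V_i(y')\},\qquad
  D:=V_i(y\vee y')-\max\{V_i(y),V_i(y')\}\ge0 .
\]
Also $|y\vee y'|+|y\wedge y'|=|y|+|y'|$. So the expected utilities of
$y\vee y'$ and $y\wedge y'$ add up to $2\bar u_i+\E[D]$. Each of them is at most
$\bar u_i$. Hence both equal $\bar u_i$, and $D=0$ almost surely.
\end{proof}

Let $Y_i^t$ be the coordinatewise maximum of $t$ independent samples from
$B_i$. The following lemma charges the large coordinates of these vectors to the
agents' utilities. Its main term does not grow with $t$.

\begin{lemma}
\label{lem:half}
For every positive $\zz$, every integer $t\ge1$ and every $h>0$,
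\[
  \sum_{i,j}\E\Big[\Big(Y^t_{ij}-\frac{z_j}{2h}\Big)^+\Big]
  \le(1+h)\big(U+t\,\eps(\zz)\,\OPT\big).
\]
\end{lemma}

\begin{proof}
Let $A_i$ be the event that the competing bid of agent $i$ exceeds $z_j$ on some
resource $j$. It depends only on $\bb_{-i}$. For a best response $y$ of agent
$i$, define
\[
  y'_j=\frac{y_jz_j}{y_j+2z_j}.
\]
Against a competing bid $r>0$, the bid $y_jr/(y_j+2r)$ buys exactly half of the
share that $y_j$ buys, and this bid is non-decreasing in $r$. If $r=0$, then
$y'_j$ and $y_j$ buy the same share. So outside $A_i$, the bid $y'$ obtains at
least half of the allocation of $y$, and $V_i(y')\ge V_i(y)/2$ by
subadditivity. Since $\E[V_i(y)]=\bar u_i+|y|$, it follows that
\[
  \bar u_i\ge\E[V_i(y')]-|y'|
  \ge\tfrac12\big(\bar u_i+|y|-\E[V_i(y)\mathbf 1_{A_i}]\big)-|y'| .
\]
Rearranging gives
\begin{equation}
\label{eq:half}
  \sum_j\frac{y_j^2}{y_j+2z_j}=|y|-2|y'|
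  \le\bar u_i+\E[V_i(y)\mathbf 1_{A_i}].
\end{equation}

By Lemma~\ref{lem:join}, we may apply~\eqref{eq:half} to $y=Y^t_i$, and
$V_i(Y_i^t)$ is almost surely at most the sum of the values $V_i$ of the $t$
samples. Each sample, together with $\bb_{-i}$, has distribution $\B$. So after
taking expectations over the samples, the last term of~\eqref{eq:half} is at
most $t\,\E[v_i(x_i(\bb))\mathbf 1_{A_i}]$. Each event $A_i$ implies that
$p_j>z_j$ for some $j$, and the welfare of every outcome is at most $\OPT$.
Summing over the agents, we obtain
\[
  \sum_{i,j}\E\bigg[\frac{(Y_{ij}^t)^2}{Y^t_{ij}+2z_j}\bigg]
  \le U+t\,\eps(\zz)\,\OPT .
\]
Finally, for scalars $y\ge0$ and $z>0$ we have
\[
  \Big(y-\frac z{2h}\Big)(y+2z)\le y^2+2zy-\frac{z^2}h\le(1+h)y^2 .
\]
Thus $(y-\frac z{2h})^+\le(1+h)\,y^2/(y+2z)$, which completes the proof.
\end{proof}

For the small coordinates we use a standard exponential moment bound.

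\begin{lemma}
\label{lem:mgf}
Let $X_1,\dots,X_n\in[0,\theta]$ be independent, where $\theta>0$, and let
$\sum_i\E[X_i]\le\mu$. Let $S^1,\dots,S^N$ be possibly dependent random
variables, each distributed as $\sum_iX_i$. Then, for every $\lambda>0$,
\[
  \E\Big[\max_rS^r\Big]\le\frac{\theta\ln N+e^\lambda\mu}{\lambda}.
\]
\end{lemma}

\begin{proof}
By convexity,
$\E[e^{\lambda X_i/\theta}]\le1+(e^\lambda-1)\E[X_i]/\theta
\le\exp(e^\lambda\E[X_i]/\theta)$. By Jensen's inequality,
\[
  \exp\Big(\frac\lambda\theta\E[\max_rS^r]\Big)
  \le\sum_r\E[e^{\lambda S^r/\theta}]\le N\exp(e^\lambda\mu/\theta).
\]
The claim follows by taking logarithms.
\end{proof}

We now bound $F$ in two steps. The first step gives a rough estimate for all
$N$.

\begin{lemma}
\label{lem:rough}
For every $N\ge2$, we have $F(N)\le4(1+\ln N)\big(\SW+\frac mN\OPT\big)$.
\end{lemma}

\begin{proof}
Fix a positive $\zz$, and let $h=2\ln N$ and $\theta_j=z_j/(2h)$. Draw
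independent profiles $\bb^1,\dots,\bb^N$ from $\B$, and let
$Y^N_{ij}=\max_rb^r_{ij}$. Then
\[
  b_{ij}^r\le\min\{b^r_{ij},\theta_j\}+(Y_{ij}^N-\theta_j)^+ .
\]
Sum over $i$, maximize over $r$, take expectations, and sum over $j$. Applying
Lemma~\ref{lem:mgf} with $\lambda=1$ to the first term and
Lemma~\ref{lem:half} to the second, we get
\[
  F(N)\le\frac{|\zz|}4+eR+(1+2\ln N)\big(U+N\eps(\zz)\OPT\big).
\]
Averaging over $N^2$ samples yields
\[
  F(N)\le\frac{F(N^2)}4+(3+2\ln N)\Big(\SW+\frac mN\OPT\Big).
\]
We iterate this inequality along $N,N^2,N^4,\dots$. The remainder tends to zero
because $F$ is bounded. The lemma follows from
$\sum_{r\ge0}4^{-r}(3+2^{r+1}\ln N)=4+4\ln N$.
\end{proof}

The second step gives the sharp estimate for a value of $N$ slightly larger than
$m$. It separates the bids that an agent makes fairly often from those that she
makes very rarely. The rough estimate is needed only for the latter.

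\begin{lemma}
\label{lem:sharp}
Let $\ell=\ln m$, $K=\lceil e^{\sqrt\ell}\rceil$ and $N=mK^2$. Then
\[
  F(N)\le(2+o(1))\frac{\ell}{\ln\ell}\Big(\SW+\frac{\OPT}K\Big),
\]
where the $o(1)$ term depends only on $m$.
\end{lemma}

\begin{proof}
Assume that $m$ is large. Fix positive vectors $\zz,\zz'$, and set
\[
  \lambda=\ln\ell-\ln\ln\ell,\quad h=\frac{\ln N}\lambda,\quad h'=\ell^{3/4},
  \quad\theta_j=\frac{z_j}{2h},\quad\theta'_j=\frac{z'_j}{2h'} .
\]
Draw $\bb^1,\dots,\bb^N$ and define $Y^N_{ij}$ as in the previous proof. Obtain
$Y^K_{ij}$ from $K$ further independent profiles. Let
$X^r_{ij}=(b^r_{ij}-\max\{\theta_j,Y^K_{ij}\})^+$. Since
$X^r_{ij}\le b_{ij}^r\le Y^N_{ij}$, we have
\begin{equation}
\label{eq:split}
  b^r_{ij}\le\min\{b^r_{ij},\theta_j\}+(Y^K_{ij}-\theta_j)^+
  +\min\{X^r_{ij},\theta'_j\}+(Y^N_{ij}-\theta'_j)^+ .
\end{equation}
Write
\[
  T=\sum_{i,j}\E[(Y^K_{ij}-\theta_j)^+],\qquad
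  T'=\sum_{i,j}\E[(Y^N_{ij}-\theta'_j)^+].
\]

We claim that $\sum_{i,j}\E[X^r_{ij}]\le T/K$. Fix $i,j$ and let
$\phi(t)=\E[(Y^t_{ij}-\theta_j)^+]$, so that $\E[X^r_{ij}]=\phi(K+1)-\phi(K)$.
Among $K+1$ samples, at least $K$ of the $K+1$ subsets of size $K$ contain a
largest sample. Hence $K\phi(K+1)\le(K+1)\phi(K)$. This gives
$\E[X^r_{ij}]\le\phi(K)/K$, and the claim follows.

For fixed $j$ and $r$, the variables $X^r_{ij}$ are independent across agents,
and their joint distribution does not depend on $r$. In~\eqref{eq:split}, sum
over $i$, maximize over $r$, take expectations, and sum over $j$. Apply
Lemma~\ref{lem:mgf} with parameter $\lambda$ to the first term, and with
parameter $\ln K$ to the third. We obtain
\[
  F(N)\le\frac{|\zz|}2+\frac{e^\lambda}\lambda R+T
  +\frac{\ln N}{2h'\ln K}|\zz'|+\frac T{\ln K}+T' .
\]
By Lemma~\ref{lem:half},
\[
  T\le(1+h)(U+K\eps(\zz)\OPT),\qquad T'\le(1+h')(U+N\eps(\zz')\OPT).
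\]
Average $\zz$ over $N$ samples and $\zz'$ over $N'=mNK$ samples. Both
$K\eps(\zz)$ and $N\eps(\zz')$ are then replaced by at most $1/K$. With
$M=\SW+\OPT/K$, we get
\[
  \frac{F(N)}2\le
  \Big[\Big(1+\frac1{\ln K}\Big)(1+h)+\frac{e^\lambda}\lambda+1+h'\Big]M
  +\frac{\ln N}{2h'\ln K}F(N').
\]

It remains to estimate the terms. Since $\ln N=(1+o(1))\ell$, we have
$h=(1+o(1))\ell/\ln\ell$. Both $e^\lambda/\lambda=\ell/(\lambda\ln\ell)$ and $h'$
are $o(\ell/\ln\ell)$. Lemma~\ref{lem:rough} gives $F(N')=O(\ell)M$, and the
coefficient of $F(N')$ is $O(\ell^{-1/4})$. So the right-hand side is at most
$(1+o(1))(\ell/\ln\ell)M$.
\end{proof}

\begin{theorem}
\label{thm:mixedUB}
For subadditive valuations, the mixed PoA in the polyhedral environment is at
most $(2+o(1))\ln m/\ln\ln m$.
\end{theorem}

\begin{proof}
Take $\ell$, $K$ and $N$ as in Lemma~\ref{lem:sharp}, and let
$L=\lceil\sqrt\ell\,\rceil$. Lemmas~\ref{lem:box} and~\ref{lem:sharp} give
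\[
  \Big(1-\frac1{K^2}\Big)\OPT
  \le(2+o(1))\frac\ell{\ln\ell}\Big(\SW+\frac\OPT K\Big).
\]
Since $\ell/K\to0$, the last term is $o(1)\cdot\OPT$, and we can move it to the
left-hand side.
\end{proof}

\subsection{Lower bound}

We begin with the valuation of the agents who create the spikes. Such an agent
will almost always face a competing bid of $k-1$ at her bottleneck. We need her
to be indifferent between the bid $1$ and a very small bid, and to have utility
only about $1/(2k)$ per resource. For a large integer $k$, define
\[
  c(s)=\frac{(k-1)s}{k-s}\quad(0\le s\le1),\qquad
  s_0=k^{-2},\qquad\beta=c(s_0).
\]
Thus $c(s)$ is the bid that buys the share $s/k$ against a competing bid of
$k-1$. We have $c(1)=1$ and $s_0/2\le\beta\le s_0$. Asymptotic notation in this
subsection refers to $k\to\infty$.

\begin{lemma}
\label{lem:val}
Let $k$ be sufficiently large. Let $P$ be a random variable with values in
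$[(k-1)\beta,\,k-1]$ such that $\Pr[P\ne k-1]\le e^{-k}$. There is a continuous
subadditive valuation $W$ such that
\[
  g(y)=\E\Big[W\Big(\frac{ky}{y+P}\Big)\Big]-y
\]
attains its maximum over $y\ge0$ at both $y=\beta$ and $y=1$, and this maximum is
at most $(1+o(1))/(2k)$. Moreover, $W$ is within a factor $1+O(1/k)$ of a
concave function.
\end{lemma}

\begin{proof}
Let $\alpha=1/(2(k-2))$. For a parameter $\gamma\in[\frac12,2]$ to be chosen
later, set
\[
  W(s)=\gamma\min\{s,1\}+f(s),\qquad
  f(s)=\begin{cases}
    \alpha\big(1-2s_0(1-s_0)\big)\,s/s_0, & 0\le s\le s_0,\\
    \alpha\big(1-2s(1-s)\big), & s_0\le s\le1,\\
    \alpha, & s\ge1.
  \end{cases}
\]
On $[s_0,\infty)$, the function $f$ takes values in $[\alpha/2,\alpha]$ and has
slope at most $2\alpha$ in absolute value. On $[0,s_0]$, its slope is
$f(s_0)/s_0\in[\alpha k^2/2,\alpha k^2]$. Hence $W$ is continuous,
non-decreasing and $k^2$-Lipschitz.

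We check that $f$, and therefore $W$, is subadditive. If $s,t\ge s_0$, then
$f(s)+f(t)\ge\alpha\ge f(s+t)$. If $s\le s_0$, then
$f(s+t)-f(t)\le s\,f(s_0)/s_0=f(s)$, because $f$ is steepest on $[0,s_0]$.

Next, the function $\widetilde W(s)=\gamma\min\{s,1\}+\alpha\min\{s/s_0,1\}$ is
concave. On $[s_0,1]$ we have $0\le\widetilde W(s)-W(s)\le2\alpha s\le4\alpha
W(s)$. Both functions are linear on $[0,s_0]$, and they agree on $[1,\infty)$.
So $W\le\widetilde W\le(1+4\alpha)W$ everywhere.

We turn to the maximizers of $g$. Since $P\le k-1$, the bid $y=1$ always obtains
the largest value $W(1)$, so higher bids are worse. For the remaining bids, write
$y=c(s)$ with $s\in[0,1]$, and
\[
  G(s):=g(c(s))=W(s)-c(s)+\Delta(s),\qquad
  \Delta(s)=\E\Big[W\Big(\frac{k\,c(s)}{c(s)+P}\Big)-W(s)\Big].
\]
The expression inside the expectation vanishes when $P=k-1$. Otherwise, the map
$y\mapsto ky/(y+P)$ has slope at most $k/P\le4k^2$, and $0\le c'\le2$. Hence
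$\Delta(0)=0$, and $\Delta$ is Lipschitz with constant
\[
  e^{-k}k^2(8k^2+1)\le\delta:=9k^4e^{-k}.
\]
It follows that $G(1)-G(s_0)=\gamma-1+o(1)$, uniformly in $\gamma$. This
difference is continuous in $\gamma$, so we can choose $\gamma\in[\frac12,2]$
such that $G(1)=G(s_0)$.

On $[0,s_0]$, the slope of $W$ is at least $\alpha k^2/2>2+\delta$, so $G$ is
increasing there. On $(s_0,1)$ we have
\[
  W''(s)-c''(s)=\frac2{k-2}-\frac{2k(k-1)}{(k-s)^3}
  \ge\frac2{k-2}-\frac{2k}{(k-1)^2}=\frac{2}{(k-2)(k-1)^2}\ge\frac2{k^3}.
\]
So on $[s_0,1]$, the function $W-c$ lies below its chord by at least
$k^{-3}(s-s_0)(1-s)$. On the same interval, $\Delta$ exceeds its own chord by at
most
\[
  2\delta\min\{s-s_0,1-s\}\le8\delta(s-s_0)(1-s).
\]
Since $8\delta<k^{-3}$, the function $G$ lies below its chord, which is
horizontal by the choice of $\gamma$. Thus $s_0$ and $1$ both maximize $G$.
Finally, $G(s_0)\le2s_0+\alpha+\delta=(1+o(1))/(2k)$.
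\end{proof}

\begin{theorem}
\label{thm:mixedLB}
For subadditive valuations, the mixed PoA in the polyhedral environment is at
least $(2-o(1))\ln m/\ln\ln m$. This holds even if all $a_{ij}\in\{0,1\}$, all
valuations are continuous and within a factor $1+o(1)$ of concave, and every
agent uses at most two bid vectors.
\end{theorem}

\begin{proof}
Let $q=1/(k\ln k)$ and $n=\lceil8k/q\rceil+1$. There are $n$ \emph{regular}
agents $1,\dots,n$ and one further agent $0$. There is a resource for every
$k$-element set $S\subseteq\{1,\dots,n\}$, so $m=\binom nk$. Resource $S$ is used,
with coefficient $1$, by the agents in $S$ and by agent $0$. The route of a
regular agent has $d=mk/n$ resources.

In the profile $\B$, agent $0$ bids zero. Each regular agent independently bids
$1$ on her whole route with probability $q$, and otherwise bids $\beta$ on her
whole route. We now choose valuations that make $\B$ an equilibrium.

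Fix a regular agent $i$, and let $P$ be the largest competing bid on her route.
Its distribution does not depend on $i$, and $(k-1)\beta\le P\le k-1$. The number
of other regular agents who bid $1$ is binomial with mean at least $8k$. By the
Chernoff bound, it is at least $4k$ except with probability $e^{-k}$. In that
case $P=k-1$. So Lemma~\ref{lem:val} applies, and we set
\[
  v_i(x)=d\cdot W(kx).
\]
Bidding the same amount $y$ on her whole route gives agent $i$ expected utility
$d\cdot g(y)$.

Now consider an arbitrary bid $(y_S)_{S\ni i}$. Choose $S^*$ uniformly at random
among the resources on her route where the competing bid equals $P$.
Permutations of the other regular agents preserve the distribution of the bids,
leave $P$ unchanged, and act transitively on her route. Hence $S^*$ is uniform
on the route and independent of $P$. Her allocation is at most
$y_{S^*}/(y_{S^*}+P)$, so her expected utility is at most
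\[
  \frac1d\sum_{S\ni i}\E\Big[d\cdot W\Big(\frac{ky_S}{y_S+P}\Big)\Big]
  -\sum_{S\ni i}y_S=\sum_{S\ni i}g(y_S)\le d\cdot\max_yg(y).
\]
Therefore both of her bids in $\B$ are best responses.

For agent $0$, let $Q$ be the largest price under $\B$. We always have
$Q\ge k\beta\ge1/(2k)$, and $Q=k$ except with probability $e^{-k}$. Set
\[
  v_0(x)=\Lambda x,\qquad
  \Lambda=\frac m{\E[1/Q]}\ge\frac m{1/k+2ke^{-k}}=(1-o(1))\,mk .
\]
As before, a uniformly chosen resource $S^*$ of price $Q$ is uniform among all
resources and independent of $Q$. So any bid $y$ gives agent $0$ expected value
at most $\Lambda\E[y_{S^*}/Q]=|y|$. Bidding zero is thus a best response, and
$\B$ is a mixed Nash equilibrium.

Adding up the utilities and payments of the regular agents, we get
\[
  \SW\le nd\Big(\frac{1+o(1)}{2k}+q+\beta\Big)
  =m\Big(\frac{1+o(1)}2+kq+k\beta\Big)=(1+o(1))\frac m2 .
\]
Giving $x_0=1$ to agent $0$ is feasible, so $\OPT\ge\Lambda$ and
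$\OPT/\SW\ge(2-o(1))k$.

The instance has $\binom nk\le(en/k)^k=\exp((1+o(1))k\ln k)$ resources. Given any
large $m$, take the largest $k$ for which this instance has at most $m$
resources, and add unused resources. Then $k\ge(1-o(1))\ln m/\ln\ln m$, and the
theorem follows.
\end{proof}

\begin{remark}
The constant $2$ comes from the same deviation in both bounds. Against a
competing bid of $k-1$, the share $1/k$ costs $1$, whereas half of that share
costs about $\frac12-\frac1{4k}$. So a subadditive agent for whom the bid $1$ is
optimal must have utility at least about $\frac1{2k}$. Lemma~\ref{lem:half}
turns this observation into an upper bound, and Lemma~\ref{lem:val} shows that
it is tight.
\end{remark}

\section{Correlated Equilibria}
\label{sec:correlated}

In this section, we show that the PoA becomes linear in $m$ once the bids may be
correlated. In particular, the inequalities that define coarse correlated
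equilibria cannot suffice to prove Theorem~\ref{thm:mixedUB}.

\subsection{Upper bound}

The proof of the bound $2$ in~\cite{CST16} exchanges two independent samples of
the prices. We use $m+1$ samples arranged in a cycle, together with the
following known elementary inequality.

\begin{lemma}
\label{lem:cycle}
Let $Z_0,\dots,Z_m>0$, let $Z_{m+1}=Z_0$, and let $t_r=Z_r/(Z_r+mZ_{r+1})$. Then
$\sum_{r=0}^mt_r\ge1$.
\end{lemma}

\begin{proof}
We have $\prod_r(1-t_r)=m^{m+1}\prod_rt_r$. If $\sum_rt_r<1$, then the AM--GM
inequality gives $1-t_r>\sum_{s\ne r}t_s\ge m\prod_{s\ne r}t_s^{1/m}$ for each
$r$. Multiplying these inequalities yields a contradiction.
\end{proof}

\begin{theorem}
\label{thm:cceUB}
For subadditive valuations, the coarse correlated PoA in the polyhedral
environment is at most $m+1$.
\end{theorem}

\begin{proof}
Fix a coarse correlated equilibrium, a feasible allocation $\oo$, and $\eta>0$.
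Let
\[
  \pi_j=\E[p_j]+\eta,\qquad Z=\eta+\max_j\frac{p_j}{\pi_j}.
\]
Then $p_j\le Z\pi_j$ for all $j$, and $\E[Z]\le m+\eta$. Let agent $i$ draw an
independent copy $Z'$ of $Z$ and bid $o_ia_{ij}\pi_jZ'/m$ on each resource $j$.
Since $o_ia_{ij}\le1$, her allocation is at least $o_iZ'/(Z'+mZ)$.

Let $Z_0,\dots,Z_m$ be independent copies of $Z$, and define $t_r$ as in
Lemma~\ref{lem:cycle}. Each $t_r$ is distributed as $Z'/(Z'+mZ)$. By
subadditivity and monotonicity, her expected value is at least
\[
  \frac1{m+1}\E\Big[\sum_{r=0}^mv_i(o_it_r)\Big]\ge\frac{v_i(o_i)}{m+1}.
\]
By feasibility of $\oo$, the expected payments of all these deviations sum to at
most $(1+\eta/m)(R+m\eta)$. Summing the equilibrium inequalities and letting
$\eta\downarrow0$, we get $U\ge\sum_iv_i(o_i)/(m+1)-R$. Hence
$\OPT\le(m+1)\SW$.
\end{proof}

\subsection{Lower bounds}

In both examples below, $a_{ij}=1$ for all $i$ and $j$, so all agents share one
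path of $m$ links. The correlation device picks a resource $j^*$ uniformly at
random, and the bid of agent $0$ does not depend on $j^*$.

\begin{theorem}
\label{thm:ceLB}
The correlated PoA in the polyhedral environment is at least $m$, even for
linear valuations.
\end{theorem}

\begin{proof}
Let $n\ge3$ and $H=1-\frac1n-\frac{m-1}{nm}\ge1-\frac2n$. Agents $1,\dots,n$ have
$v_i(x)=x$, and agent $0$ has $v_0(x)=mHx$. Set $p_{j^*}=H$ and $p_j=1/(nm)$ for
$j\ne j^*$, so that $|\pp|=1-1/n$. Agent $0$ bids zero, and every other agent
bids $\pp/n$.

Even when she knows $j^*$, an agent $i\ge1$ has to pay at least
$(1-1/n)^2x/(1-x)$ to obtain an allocation $x$. The difference between $x$ and
this cost is maximized at $x=1/n$, which her recommended bid obtains at exactly
this cost. A bid $y$ gives agent $0$ expected value at most
$mH\,\E[y_{j^*}/H]=|y|$. So we have a correlated equilibrium. Its welfare is $1$,
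while $\OPT\ge mH\ge m(1-2/n)$. The theorem follows by letting $n\to\infty$.
\end{proof}

\begin{theorem}
\label{thm:cceLB}
For subadditive valuations and every $m\ge1$, the coarse correlated PoA in the
polyhedral environment is exactly $m+1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:cceUB}, only the lower bound is needed. For $m=1$ it is
given by the single-resource pure equilibria in~\cite{CST16}, whose ratio tends
to $2$. Let $m\ge2$ and let $\eta>0$ be small. Agent $0$ bids $\eta$ on every
resource. Agents $1,2,3$ each bid $1/3$ on $j^*$ and $\sqrt\eta$ on every other
resource. Then agent $0$ receives $\xi=\eta/(1+\eta)$, and each of the others
receives $1/(3+\sqrt\eta)$.

Agents $1,2,3$ have valuation $\gamma x$, where
$\gamma=(3+\sqrt\eta)(\frac13+(m-1)\sqrt\eta)$. Their utility is zero, and
$\gamma\to1$ as $\eta\to0$. A fixed deviation $y$ gives one of them expected
value at most $\gamma\,\E[y_{j^*}/(2/3)]=\frac{3\gamma}{2m}|y|\le|y|$, so it is
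not profitable.

Agent $0$ has valuation
\[
  v_0(x)=\max\Big\{\frac{(m+1)^2}m\,x,\;
  \Big(\frac1m+m\eta\Big)\min\Big\{\frac x\xi,1\Big\}\Big\},
\]
which is subadditive as a maximum of two subadditive functions. For small
$\eta$, her utility is $v_0(\xi)-m\eta=1/m$. A deviation $y$ gives her at most
\[
  \frac1m\sum_j\Big(v_0\Big(\frac{y_j}{1+y_j}\Big)-my_j\Big)
  \le\sup_{0\le x<1}\Big(v_0(x)-\frac{mx}{1-x}\Big).
\]
For the first branch of $v_0$, the supremum is attained at $x=1/(m+1)$. For the
second branch and small $\eta$, it is attained at $x=\xi$. In both cases it
equals $1/m$. So we have a coarse correlated equilibrium. As $\eta\to0$, its
welfare tends to $1+1/m$, while $\OPT\ge(m+1)^2/m$.
\end{proof}

\section{Bayesian Equilibria}
\label{sec:bayes}

Lemma~\ref{lem:join} relies on all bids of an agent being best responses for the
same valuation. We close by showing that, without this property, independence
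of the bids does not prevent a linear loss.

\begin{theorem}
\label{thm:bayes}
For independent subadditive valuations, the Bayesian PoA in the polyhedral
environment is at least $(m+2)/8$ and at most $m+1$.
\end{theorem}

\begin{proof}
For the upper bound, fix a measurable feasible allocation rule $\oo(\vv)$, and
define $\pi_j$ and $Z$ as in Theorem~\ref{thm:cceUB} from the ex ante
distribution of the prices. Agent $i$ samples valuations $\ww_{-i}$ for the
others from the prior, and uses the deviation of that proof with
$o_i=o_i(v_i,\ww_{-i})$. Her competing bids are independent of
$(v_i,\ww_{-i},Z')$. By adding a fresh ex ante sample of her own equilibrium bid,
we can bound them by $Z\pi_j$ for a copy of $Z$ that is also independent of
$(v_i,\ww_{-i},Z')$. So her expected value is at least
$\E[v_i(o_i(\vv))]/(m+1)$. Since $\sum_ia_{ij}\E[o_i(\vv)]\le1$, the bound on the
payments is unchanged, and we again get $\OPT\le(m+1)\SW$.

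For the lower bound, agent $0$ uses all resources, and agent $j\in\{1,\dots,m\}$
uses only resource $j$. All non-zero coefficients are $1$. Fix $\eta>0$. Agent
$j$ independently draws $t_j\in(0,1]$ with $\Pr[t_j\le t]=t^{2/m}$, and has
valuation
\[
  v_j(x)=\begin{cases}
    0,&x=0,\\
    t_j,&0<x<t_j/(t_j+\eta),\\
    2t_j,&x\ge t_j/(t_j+\eta).
  \end{cases}
\]
This valuation is subadditive. Let $M=\max_jt_j$, which has density $2t$ on
$(0,1]$. Agent $0$ has valuation $\Lambda x$, where
$\Lambda=m/\E[M/(\eta+M)^2]$.

Let agent $0$ bid $\eta$ on every resource, and let agent $j$ bid $t_j$. Agent
$j$ has utility $t_j$, and no other bid gives her more. The expected utility of
agent $0$ is a concave and symmetric function of her bid vector, so it suffices
to consider equal bids $y$ on all resources. These give her
$\Lambda\E[y/(y+M)]-my$, whose derivative vanishes at $y=\eta$. So the profile is
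a Bayesian Nash equilibrium.

As $\eta\to0$, we have $\Lambda\to m/\E[1/M]=m/2$, and the expected value of
agent $0$ tends to zero. The other agents have total expected value
$2m\,\E[t_1]=4m/(m+2)$. Since $\OPT\ge\Lambda$, the PoA is at least $(m+2)/8$.
\end{proof}

\end{document}
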